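# The Approximation Value of Active Experts in Top-$K$ Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Top-$K$ mixture-of-experts (MoE) with $M$ constant experts and linear scores approximates Lipschitz functions on $[0,1]^d$ with error $O\{(M/K)^{-1/d}\}$. This bound, due to He et al. (2026), favors activating as few experts as possible. We show that the true dependence on $K$ runs the other way. For $d\ge2$, $1\le p<\infty$ and $K\le M^{1/d}/\log 2M$, the worst-case $L_p$ error is of exact order $(M\log 2K)^{-1/d}$. The lower bound holds for every $K$, even with unbounded parameters. In the uniform norm we obtain the rate $M^{-1/d}+(K/M)^{(d+1)/(d(d-1))}$, so the Top-1 rate persists up to $K=M^{2/(d+1)}$. For larger $K$, a polynomial deterioration eventually becomes unavoidable, and any improvement of our exponent would refute the planar $k$-set conjecture.

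## 1 Introduction

Mixture-of-experts architectures combine predictors through input-dependent weights (Jacobs et al., 1991). Their sparse versions store $M$ experts and evaluate the $K$ with the largest routing scores (Shazeer et al., 2017). The number $M$ determines memory, while $K$ determines the expert computation per input. This paper asks what a larger $K$ contributes to approximation when $M$ is held fixed.

For dense gating, approximation rates and universality are classical (Zeevi et al., 1998; Nguyen et al., 2016). He et al. (2026, Section 2.2) treat Top-$K$ gating with bounded constant experts and bounded linear scores, a setting that isolates the router. By placing $K$ copies of an expert in each cell of a grid, they approximate Lipschitz functions with error $O\{(M/K)^{-1/d}\}$. They note that this guarantee is best for the sparsest router.

Other work points in the opposite direction. Boix-Adserà and Rigollet (2025) separate MoE layers of different granularity when the dimension grows with the numbers of active and total experts. Su et al. (2026) measure expressivity by counting the regions created by routing. These results do not give a rate over a smoothness class in fixed dimension. Routing patterns on a finite sample can also be counted, as in Ghosh et al. (2026). Such counts allow order $\log M$ bits per expert for every $K$, so they do not detect the role of $K$.

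Our first contribution is the lower bound $(M\log 2K)^{-1/d}$. Its main ingredient is a localization property of linear Top-$K$ routers. A fixed fraction of the cube is filled by boxes of volume at least of order $K/M$, each essentially served by only $O(K)$ experts.

Our second contribution is a matching construction in $L_p$, in which each expert stores order $\log K$ bits about the target. Logarithmic gains over parameter counting are known in circuit synthesis and for deep ReLU networks (Yarotsky, 2017). Here the gain comes from a single Top-$K$ operation, whose ranking step acts as a table lookup.

Our third contribution concerns the uniform norm and large $K$. We improve the bound of He et al. by the factor $K^{1/d}$ for all $K\le M^{2/(d+1)}$, and by a power of $M/K$ beyond that range. We complement this with an unconditional lower bound and with a reduction to the planar $k$-set problem.

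Section 2 gives the general lower bound, Section 3 the constructions, and Section 4 the lower bounds for large $K$. Section 5 concludes. All proofs are in the supplementary material.

**Notation.** Let $\mathcal X=[0,1]^d$, with $d\ge2$ unless stated otherwise. Norms $\|\cdot\|_p$ refer to Lebesgue measure on $\mathcal X$, and $|Q|$ is the volume of a set $Q$. The positive constants $c,C$ may change between occurrences. They, and the constants in $\lesssim$ and $\asymp$, depend only on $d$ and on the bounds $R,C_1$ below. A *box* is a rectangular parallelepiped of any orientation.

### 1.1 Mathematical formulation

Expert $j$ has a value $c_j$ and a score $s_j(x)=\beta_j^\top x+\alpha_j$. Experts are ranked by decreasing score, with ties resolved by index. The first $K$ form the active set $\mathcal T_K(x)$, and the model is

$$
F(x)=\frac{\sum_{j\in\mathcal T_K(x)}c_je^{s_j(x)}}{\sum_{j\in\mathcal T_K(x)}e^{s_j(x)}}. \tag{1.1}
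$$

Fix $R>1$ and $C_1>0$. Let $\mathcal A(M,K)$ be the class of models (1.1) with $M$ experts, $|c_j|\le R$ and $\|(\beta_j,\alpha_j)\|_\infty\le C_1$. Let $\mathcal H$ be the class of 1-Lipschitz functions on $\mathcal X$ bounded by one. We study

$$
E_p(M,K)=\sup_{h\in\mathcal H}\ \inf_{F\in\mathcal A(M,K)}\|F-h\|_p .
$$

The result of He et al. (2026) gives

$$
E_\infty(M,K)\le\frac{\sqrt d}{2\lfloor(M/K)^{1/d}\rfloor}. \tag{1.2}
$$

They impose the same bound on targets and experts. Our lower bounds cover that case. Our constructions use cancellation between experts and need the slack $R>1$, which may be arbitrarily small.

## 2 Lower bounds through localized routing

A router may have many more distinct active sets than experts. The next proposition limits how these sets can be spread over the cube.

**Proposition 2.1.** *Consider any $M$ affine scores, $1\le K\le M$ and $0<\varepsilon<1$. There are boxes in $\mathcal X$ with disjoint interiors and total volume at least $c$, such that each box $Q$ has the following properties.*

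1. *Its volume is at least $cK/M$.*
2. *Some list of at most $CK/\varepsilon$ experts contains $\mathcal T_K(x)$ for all $x\in Q$ outside a set of volume at most $\varepsilon|Q|$.*

*The constants depend only on $d$.*

The proof uses random sampling in the manner of Clarkson and Shor (1989) and of shallow cuttings (Matoušek, 1992). A cutting must cover every input, which can require a superlinear number of pieces. We cover only a fixed fraction of the volume, and $O(M/K)$ boxes then suffice in every dimension.

**Theorem 2.2.** *Let $d\ge1$ and $1\le K\le M$. There is $h\in\mathcal H$ such that every model (1.1) with $M$ experts and arbitrary real parameters satisfies*

$$
\|F-h\|_1\ge c\,(M\log 2K)^{-1/d}.
$$

For fixed $K$, Theorem 2.2 shows that (1.2) has the optimal order in $M$, with no logarithmic gap. Only its dependence on $K$ can be improved.

## 3 Approximation with many active experts

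### 3.1 The sharp rate in $L_p$

**Theorem 3.1.** *Let $1\le p<\infty$ and $1\le K\le M^{1/d}/\log 2M$. Then*

$$
E_p(M,K)\asymp(M\log 2K)^{-1/d}.
$$

*If the bound on the expert values is removed, the same rate holds for all $K\le M/2$.*

In this range, accuracy $\epsilon$ requires order $\epsilon^{-d}/\log 2K$ experts, compared with the $K\epsilon^{-d}$ used in (1.2). The sparsest router therefore has the worst rate.

The construction gives experts two roles. *Counter* experts have steep scores and determine how many of the $K$ slots remain free. *Table* experts fill those slots in order of score, so the output is a partial sum of their values. Each table expert is reused at order $\log K$ places. Different digits of its score parameters control its rank at different places.

### 3.2 Uniform approximation

The preceding construction can be inaccurate on thin sets where the active experts change. A different construction controls every input.

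**Theorem 3.2.** *For all $1\le K\le M$,*

$$
E_\infty(M,K)\lesssim M^{-1/d}+(K/M)^{\frac{d+1}{d(d-1)}} .
$$

*In particular, $E_\infty(M,K)\lesssim M^{-1/d}$ whenever $K\le M^{2/(d+1)}$.*

Within a small cube, we use known tools for shallow networks: integral representations (Bach, 2017; Mao et al., 2024) and discretization by discrepancy (Ma et al., 2022). The additional difficulty is that neighboring cubes compete for the same $K$ slots. We order each local pool so that every initial segment approximates the corresponding multiple of the target. The output is then accurate however the slots are divided.

## 4 The cost of nearly dense routing

When $K$ is very large, a bounded expert has too little weight to create fine detail. This eventually outweighs the gain in Theorem 3.1.

**Theorem 4.1.** *For all $1\le K\le M$,*

$$
E_1(M,K)\gtrsim\Big\{\frac MK\log\frac{2M}{K}\Big\}^{-\frac{d+2}{d^2-2}} .
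$$

Together with (1.2), this shows that $E_p(M,K)\to0$ if and only if $K/M\to0$, for every $1\le p\le\infty$. The reciprocals of the exponents in Theorems 3.2 and 4.1 are $d-2+\frac2{d+1}$ and $d-2+\frac2{d+2}$. The difference is tied to a classical problem in discrete geometry.

**Definition 4.2.** A number $\gamma\in(0,1]$ is *admissible* if every level in a simple arrangement of $m$ lines in the plane has $O(m^{1+\gamma})$ vertices.

Dey (1998) proved that $1/3$ is admissible. The $k$-set conjecture of Erdős et al. (1973) asserts that every $\gamma\in(0,1]$ is admissible.

**Theorem 4.3.** *If $\gamma$ is admissible, there is $c_\gamma>0$ such that, for all $1\le K\le M$,*

$$
E_1(M,K)\ge c_\gamma\,(K/M)^{\frac{d+1}{d(d-1)}}\,K^{-\frac{\gamma}{d-1}}(\log 2M)^{-6}.
$$

Theorems 2.2 and 4.3 cover the two terms in Theorem 3.2. Improving that upper bound by a fixed power of $M$, along any sequence $K=K(M)$, would therefore disprove the $k$-set conjecture.

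## 5 Conclusions and outlook

### 5.1 Main conclusions

For a fixed pool, the approximation error is not monotone in the number of active experts. In $L_p$ with $p<\infty$, it first decreases as $(\log 2K)^{-1/d}$. It stays within a logarithmic factor of $M^{-1/d}$ at least until $K=M^{2/(d+1)}$. It is bounded away from zero when $K$ is proportional to $M$.

### 5.2 Limitations and open questions

We do not know whether the logarithmic gain is attainable in the uniform norm, in dimension one, or with bounded experts beyond the range of Theorem 3.1. Optimality of the exponent for $K>M^{2/(d+1)}$ is conditional on the $k$-set conjecture. The constructions also use scores of very different magnitudes, and we make no claim that gradient training finds them.

---

# Supplementary Materials

Appendices A, B and C prove the results of Sections 2, 3 and 4. Besides John's ellipsoid theorem and standard probability, we use two published facts.

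**(F1)** (Warren, 1968; Pollack and Roy, 1993.) Any $s$ polynomials of degree at most $D\ge1$ in $v$ real variables realize at most $(CsD)^v$ sign vectors in $\{-,0,+\}^s$.

**(F2)** (Matoušek, 1995.) Let $D\ge2$, and suppose a set system has $O(k^D)$ distinct traces on any $k$ points. Then any $m$ points can be colored by $\pm1$ so that every set has color sum $O(m^{1/2-1/(2D)})$ in absolute value.

## A Proof of Section 2

### A.1 Proof of Proposition 2.1

It suffices to obtain exceptional volume $C\varepsilon|Q|$ and then rescale $\varepsilon$. Put $r=\lfloor\varepsilon M/K\rfloor$. If $r=0$, take $Q=\mathcal X$ and list all experts.

Otherwise draw $r$ experts independently and uniformly. Let $\operatorname{rk}(x)$ be the best rank at $x$ of a sampled expert. Then

$$
\mathbb P\{\operatorname{rk}(x)\le K\}\le\varepsilon,\qquad
\mathbb E\{\operatorname{rk}(x)-1\}=\sum_{k=1}^{M-1}(1-k/M)^r\le\frac M{r+1}\le\frac K\varepsilon .
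$$

We may therefore fix a sample for which

$$
\psi(x)=\varepsilon^{-1}\mathbf 1\{\operatorname{rk}(x)\le K\}+(\varepsilon/K)\{\operatorname{rk}(x)-1\}
$$

has integral at most 2.

Let $V_i$ be the convex subset of $\mathcal X$ on which $i$ is the best sampled expert. Discard the cells with $|V_i|<1/(4r)$ and those on which the mean of $\psi$ exceeds 8. The remaining cells have total volume at least $1/2$.

By John's theorem, each remaining cell contains a box $Q$ with $|Q|\ge c|V_i|\ge cK/M$ whose concentric double also lies in $V_i$. List the experts that outrank $i$ somewhere in $Q$.

A listed expert outranks $i$ on a halfspace containing some point $y\in Q$. This halfspace contains at least half of the translate of $Q$ centered at $y$, and that translate lies in $V_i$. The list therefore has size at most

$$
\frac2{|Q|}\int_{V_i}\{\operatorname{rk}(x)-1\}\,dx\le CK/\varepsilon .
$$

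If $x\in Q$ and $\operatorname{rk}(x)>K$, every active expert outranks $i$ and is listed. The other points of $Q$ have volume at most $8\varepsilon|V_i|\le C\varepsilon|Q|$. ∎

### A.2 Reduction to finite grids

Apply Proposition 2.1 with $\varepsilon=2^{-d}/32$. Enlarge its lists within the pool to a common size $m$, where $K\le m\le CK$ and $m$ depends only on $M,K,d$. Put $b=2^{-d}/(12d)$.

A *shape* of size $N$ is a tuple $(n_1,\dots,n_d)$ of powers of two with product $N$. A *$\delta$-grid* of that shape consists of the points

$$
x_k=x_0+\delta\sum_{i=1}^dk_iv_i,\qquad 0\le k_i<n_i,
$$

where $v_1,\dots,v_d$ are orthonormal. A *local model* is a vector $(G(x_k))_k$, where the grid lies in $\mathcal X$ and $G$ is a Top-$K$ model with $m$ experts. Local models inherit any parameter bounds imposed on $F$.

**Lemma A.1.** *There are constants $N_0,c_0>0$ with the following property. Let $N\ge N_0$ be a power of two with $N\delta^d\le c_0K/M$. Suppose that each shape of size $N$ has a family of at most $e^{N/64}$ vectors in $\{\pm1\}^N$, and that every local model of that shape has a member $\sigma$ of the family satisfying*

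$$
\sigma_kG(x_k)\ge-b\delta/2\quad\text{for all but at most }N/16\text{ indices }k. \tag{A.1}
$$

*Then some $h\in\mathcal H$ satisfies $\|F-h\|_1\ge c\delta$ for every $F$.*

*Proof.* Put random signs on the lattice of spacing $\delta'=\delta/(3\sqrt d)$. Make them periodic, with period $10dN$ lattice steps in each coordinate, and otherwise independent. Let $h$ be $\delta/(6d)$ times their multilinear interpolant. Then $h\in\mathcal H$.

At any point, some interpolation weight is at least $2^{-d}$. The remaining sum is symmetric and independent of the corresponding sign. Hence $\mathbb P\{\sigma h(x)\le-2b\delta\}\ge1/4$ for either $\sigma=\pm1$.

Two points of a $\delta$-grid differ in some coordinate by an amount between $3\delta'$ and $3\sqrt dN\delta'$. They use disjoint sets of signs, so the values of $h$ on a grid are independent. For a fixed grid and sign vector, Hoeffding's inequality gives at least $N/8$ indices with $\sigma_kh(x_k)\le-2b\delta$, except with probability $e^{-N/32}$.

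Discretize the origin modulo the period, and discretize the frame. This gives at most $(CN)^C$ grids such that every grid is, modulo the period, pointwise within $b\delta$ of one of the same shape. For $N\ge N_0$, a union bound yields a single $h$ such that

$$
\sigma_kh(x_k)\le-b\delta\quad\text{for at least }N/8\text{ indices},
$$

on every grid and for every $\sigma$ in its family. By (A.1), every local model differs from $h$ by at least $b\delta/2$ at $N/16$ or more grid points.

Now fix $F$. Let $Q$ be one of its boxes, with sides $a_1,\dots,a_d$, and let $G$ be the model formed by the list of $Q$. For small $c_0$ we have $|Q|\ge(2\delta)^dN$. Hence there is a shape of size $N$ with $n_i\le\max\{1,a_i/\delta\}$.

Whenever $n_i>1$, shorten side $i$ to the largest possible multiple of $n_i\delta$. The resulting box has volume at least $2^{-d}|Q|$. Its uniform distribution is a mixture of uniform distributions on translates of one grid. Thus $|G-h|\ge b\delta/2$ on at least a fraction $2^{-d}/16$ of $Q$.

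Finally, $F=G$ outside a fraction $2^{-d}/32$ of $Q$. Summing over the boxes proves the lemma. ∎

### A.3 Proof of Theorem 2.2

On a grid,

$$
e^{s_j(x_k)}=e^{s_j(x_0)}\prod_{i=1}^d\big(e^{\delta\beta_j^\top v_i}\big)^{k_i}.
$$

This is a monomial of degree at most $N$ in $d+1$ variables attached to expert $j$. The monomial depends on the grid only through the index $k$. Including the values $c_j$, there are $m(d+2)$ variables.

The active sets are determined by the signs of at most $m^2N$ differences of these monomials. Given the active sets, the signs of the numerators in (1.1) are the signs of $N$ further polynomials of degree at most $N+1$. Two applications of (F1) show that local models of one shape have at most $(CmN)^{Cm}$ sign vectors, where zero is counted as positive.

This number is at most $e^{N/64}$ for a suitable power of two $N\asymp K\log2K$. Lemma A.1 applies with $\delta=\{c_0K/(MN)\}^{1/d}$. No parameter bounds were used, and the arguments hold for all $d\ge1$. ∎

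## B Proof of Section 3

Multiplying all scores by $t\downarrow0$ preserves the active sets, enforces the score bound, and makes the active weights converge uniformly to $1/K$. We may therefore use arbitrary affine scores and unweighted Top-$K$ averages. Unused experts receive scores below all others.

For $K\le M/2$, divide $\mathcal X$ into cubes, called *blocks*, of side

$$
\rho=\lfloor(M/2K)^{1/d}\rfloor^{-1}\asymp(K/M)^{1/d}.
$$

A block $B$ with center $x_B$ will receive between $K$ and $2K$ experts with *local scores* $\tilde s_j$. Their actual scores are

$$
s_j(x)=2x_B^\top x-\|x_B\|^2+\lambda\tilde s_j(x). \tag{B.1}
$$

The first two terms are the nearest-center scores used by He et al. (2026).

For small $\lambda>0$, all experts active at $x$ belong to its own block or to adjacent blocks. Outside a set whose volume tends to zero with $\lambda$, they are exactly the local Top-$K$ experts of its own block.

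### B.1 Storing signs in an arrangement of lines

The pairs of binary strings in the next proof form a $(0,T+1,2)$-net in the sense of Niederreiter (1987). Related dyadic structures produce the logarithms in Pach and Tardos (2013) and Csikós et al. (2019).

**Lemma B.1.** *For every integer $T\ge1$ there are a power of two $L\le2^{CT}$, an integer $m_T\le12L/T$, and heights $\eta_a\in[-1,1]$ and integers $r_a$ for $0\le a<L$, with the following property.*

*For every $v\in\{\pm1\}^L$, there are $m_T$ lines with slopes and intercepts in $[-1,1]$, carrying signs of total sum zero. At each abscissa $a/L$, every line has vertical distance at least $2^{-CT}$ from $\eta_a$. Exactly $r_a$ lines lie above $\eta_a$ there, and their signs sum to $v_a$.*

*Proof.* **Step 1: binary strings.** Let $\chi_1,\dots,\chi_T:\{0,1\}^{T-1}\to\{\pm1\}$ be arbitrary. We construct $2^{T+1}$ signed pairs $(y,z)\in\{0,1\}^T\times\{0,1\}^T$ such that, for each $1\le k\le T$:

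- (a) every string $(y_1,\dots,y_k;z_1,\dots,z_{T+1-k})$ occurs in exactly one pair;
- (b) the sign of a pair is $\chi_k(w)(-1)^{y_k+z_{T+1-k}}$, where $w=(y_1,\dots,y_{k-1};z_1,\dots,z_{T-k})$.

For $k=1$, take all strings $(y_1;z)$ and define their signs by (b). For $k\ge2$, let (b) define the digit $y_k$.

To check (a), note that by induction exactly two pairs share a given string $(y_1,\dots,y_{k-1};z_1,\dots,z_{T+1-k})$. They differ in $z_{T+2-k}$, so (b) at level $k-1$ gives them opposite signs. They therefore receive different digits $y_k$.

**Step 2: lines.** Associate with each pair the line

$$
\xi\mapsto\sum_{i=1}^Ty_i100^{-i}+\xi\sum_{i=1}^Tz_i100^{-i}.
$$

Put $\xi_k=100^{T+1-2k}/10$ and fix $\xi\in[\xi_k,2\xi_k]$. In decreasing order, consecutive weights of the $2T$ digits have ratio at least 5. The heaviest $T-1$ digits form $w$. They are followed by $y_k$ and then by $z_{T+1-k}$, whose weight we call $\omega$.

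The weighted sums of these first $T+1$ digits are ordered lexicographically and are at least $\omega$ apart. The remaining digits contribute between $0$ and $\omega/4$.

For each $w$, choose the height $\omega/2$ below the weighted sum of $(w,1,1)$. Every line has distance at least $\omega/4$ from it. By (a), the number of lines above it does not depend on the functions $\chi$. By (b), the four lines with any larger prefix $w'$ have sign sum zero. The only other line above this height has sign $\chi_k(w)$. Hence the signs above it sum to $\chi_k(w)$. The sum of all signs is zero.

**Step 3: equally spaced abscissas.** Put $n_0=2^{T-1}$. Let $L/n_0$ be the power of two in $[2T10^{4T},4T10^{4T})$. The integers

$$
o_k=T10^{4(T-k)}+k-1,\qquad 1\le k\le T,
$$

form a complete residue system modulo $T$. Thus $\lfloor a/n_0\rfloor=u+o_k$ for a unique $k$ and a unique $u\in T\mathbb Z$.

For each $u$ that occurs, use one arrangement from Step 2, with the affine change of variable $\xi=\xi_T(a/n_0-u)/T$. The $n_0$ indices with $\lfloor a/n_0\rfloor=u+o_k$ have $\xi\in[\xi_k,2\xi_k]$. Assign them bijectively to the strings $w$ and set $\chi_k(w)=v_a$. Unassigned values of $\chi_k$ are arbitrary.

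At most $3L/(n_0T)$ arrangements occur, each with $4n_0$ lines. As functions of $a/L\in[0,1]$, their lines and heights are bounded by $2^{CT}$. Translate the arrangements vertically into fixed bands separated by unit gaps. At a height belonging to one arrangement, every other arrangement contributes a fixed count and sign sum zero. Dividing all ordinates by $2^{C'T}$ completes the proof. ∎

### B.2 Storing a Lipschitz sequence

Fix $0<\varepsilon<1/2$ and put $I_a=[a+\varepsilon,a+1-\varepsilon]$ for $0\le a<n$. A *layout* consists of heights $g(a)$ and integers $r(a)$. A family of lines with real values *reads* a sequence $(u_a)$ on this layout if, for every $a$:

- no line meets height $g(a)$ over $I_a$;
- exactly $r(a)$ lines lie above that height, and their values sum to $u_a$.

**Lemma B.2.** *For every sufficiently large power of two $n$, there are a layout and an integer $m_0\le Cn/\log n$ with the following property. Whenever $v_0=0$ and $|v_{a+1}-v_a|\le1$, some family of $m_0$ lines, with values bounded by $C\log n$, reads a sequence uniformly within 1 of $v$. The constants do not depend on $\varepsilon$.*

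*Proof.* Put $T=\lfloor c\log n\rfloor$ with $c$ small, and $S=\lceil\log_2T\rceil$. On each dyadic interval of length $2^S$, let $v^{(S)}$ equal the value of $v$ at the left endpoint. For $s=S-1,\dots,0$, set

$$
v^{(s)}=v^{(s+1)}+2^{s+1}\chi^{(s)}+2^s\tilde\chi^{(s)},
$$

where $\chi^{(s)}$ and $\tilde\chi^{(s)}$ are signs that are constant on dyadic intervals of length $2^s$.

Choose these signs so that the error at the left endpoints is at most $2^s$. This is possible by induction: the previous error there is at most $3\cdot2^s$, and the available corrections are $\{\pm1,\pm3\}2^s$. In particular, $|v^{(0)}-v|\le1$.

The sequence $v^{(S)}$ is read at height zero by the lines $x-i2^S$ with values $v_{i2^S}-v_{(i-1)2^S}$, for $1\le i<n/2^S$. We add the $2S$ sign sequences one at a time, from coarse to fine.

Before adding a sequence at scale $s$, we maintain three properties:

- the layout does not depend on $v$;
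- its heights are constant on dyadic intervals of length $2^s$;
- its heights have a period $P\ge2^S$ that is a power of two.

Initially $P=2^S$. Apart from their values, only finitely many line families occur at each stage. They therefore stay a uniform positive distance from the heights of the layout.

Apply Lemma B.1 with $T_s=\lceil T2^{-s/2}\rceil$, obtaining $L$ and $\eta_a$. Put $P'=P2^{C'T_s}$ for a large integer $C'$. Group the dyadic intervals of length $2^s$ into classes according to their left endpoint $e$ modulo $P'$. The old height is constant on each class.

For one class, use the coordinate $t=(x-e)/(P'L)$. Its intervals start at the points $t=i+a/L$, where $0\le a<L$ and $0\le i<n/(P'L)$. Give such an interval the auxiliary height $5a/L+\eta_a$.

For each $i$, let $\phi_j$ be the lines of Lemma B.1 for the corresponding $L$ signs, and use the sheared lines $5(t-i)+\phi_j(t-i)$. At $t=i'+a/L$, such a line exceeds the auxiliary height by

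$$
5(i'-i)+\phi_j(i'-i+a/L)-\eta_a .
$$

For $i'=i$, this is the comparison in Lemma B.1. For $i'\ne i$, it has the sign of $i'-i$ and magnitude at least $4|i'-i|-3\ge1$. In that case the whole family contributes a fixed count and sum zero.

The slopes are at most 6, and each interval has $t$-length at most $2^{-C'T_s}$. For large $C'$, all these comparisons hold throughout the interval.

Now map the auxiliary ordinates of class $e$ by

$$
y\mapsto g(e)+\lambda e+\lambda^2y .
$$

For small $\lambda$, the classes occupy disjoint bands over $[0,n]$, in a fixed order. The new heights are also so close to the old ones that no comparison with an old line changes. Other classes contribute fixed counts and sum zero. Multiplying the new signs by $2^{s+1}$ or $2^s$ therefore adds the required sequence, and the three properties hold with period $P'L$.

The final period is at most $2^{S+C\sum_sT_s}\le2^{CT}\le n$ when $c$ is small. Thus every period used divides $n$. Each addition at scale $s$ uses at most $12n2^{-s}/T_s\le12n2^{-s/2}/T$ lines. The total is $O(n/T)$, and all values are at most $2^S\le2T$ in absolute value. ∎

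### B.3 Proof of Theorem 3.1

The lower bound follows from Theorem 2.2. For bounded $K$, the upper bound is (1.2), so assume that $K$ is large.

**The table.** Divide a block into $n^d$ cells of side $\delta=\rho/n$, with $n$ a power of two chosen below. Index the cells by $(a,\mathbf b)$, where $\mathbf b=(b_2,\dots,b_d)$. Let $h_{a,\mathbf b}$ be the value of $h$ at the center of a cell.

For each row $\mathbf b$, apply Lemma B.2 to $v_a=(h_{a,\mathbf b}-h_{0,\mathbf b})/\delta$. Regard its lines as scores depending on the rescaled first coordinate, and multiply their values by $K\delta$.

Put $n'=\lceil n/\log n\rceil$. Add $n'$ experts with constant scores above these lines, with equal values summing to $K\{h_{0,\mathbf b}-h(x_B)\}$. Add $n'$ more below the lines, with equal values that make the total of the row zero. Each of these two sums is $O(Kn\delta)$, so every value is $O(K\delta\log n)$.

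Each row now has $m_1=m_0+2n'$ experts. Stack the rows in disjoint score bands, from top to bottom in the order of $i(\mathbf b)=\sum_{l=2}^db_ln^{l-2}$. The table has

$$
W=n^{d-1}m_1\le Cn^d/\log n
$$

experts. Trim a margin of width $\varepsilon\delta$ from every cell. On the trimmed cell $(a,\mathbf b)$, the top

$$
q(a,\mathbf b)=n'+r(a)+m_1\sum_{l=2}^db_ln^{l-2}
$$

table experts have total value $K\{h(x)-h(x_B)\}+O(K\delta)$.

**The counters.** Since $r(a)$ is the same for all rows, $q$ is a sum of $d$ functions of one index each. Each has total variation at most $W$. For the first function, the variation is at most $nm_1\le W$, which uses $d\ge2$.

For every unit increase of one of these functions, add a zero-valued expert whose score is above the table before the corresponding cell boundary and below it afterwards. For every unit decrease, do the reverse. Sufficiently steep affine functions of one coordinate achieve this on all trimmed cells.

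There are at most $dW$ counters. The number of counters above the table, plus $q(a,\mathbf b)$, is a constant $K_0\le(d+1)W$.

Choose $n$ with $n^d\asymp K\log K$ and $(d+1)W\le K$. Add $K-K_0$ zero-valued experts above the table. The block has at most $2K$ experts, and its Top-$K$ rule selects exactly $q(a,\mathbf b)$ table experts on each trimmed cell. After adding $h(x_B)$ to every value, its output there is $h(x)+O(\delta)$.

**Conclusion.** Combine the blocks by (B.1). Outside a set of arbitrarily small volume, the error is at most

$$
C\delta\asymp(M\log K)^{-1/d}.
$$

The bound on the values does not depend on that volume, so the exceptional set is negligible for $p<\infty$. This proves the claim for unrestricted values and $K\le M/2$.

If $K\le M^{1/d}/\log2M$, the values are bounded by

$$
1+CK\delta\log K\le1+C(\log M)^{-1/d}.
$$

This is at most $R$ because $M\ge K$ is large. ∎

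### B.4 Proof of Theorem 3.2

We first record a consequence of the standard halving argument.

**Lemma B.3.** *Let $\mu$ be a probability measure, and consider a family of halfspaces satisfying the trace bound in (F2). For every $K$, one can select $z_1,\dots,z_K$ from a sufficiently large i.i.d. sample from $\mu$ such that*

$$
\big|\#\{i\le k:z_i\in H\}-k\mu(H)\big|\le Ck^{1/2-1/(2D)}
$$

*for every $H$ in the family and every $k\le K$.*

*Proof.* By the uniform law of large numbers, take a sample whose size is a power of two at least $K$, and whose empirical measure is within $1/K$ of $\mu$ on the family.

Apply (F2) with the whole sample added as a set, and move surplus points to obtain two equal halves. Repeat within each half, and list the points in the resulting order.

A part of size $2^l$ has frequencies within $C2^{-l(1/2+1/(2D))}$ of those of its parent. By summation, the same bound holds relative to the full sample. An initial segment is a union of parts of distinct sizes. Their counting errors form a geometric sum because $D\ge2$. ∎

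If $K/M$ is bounded below, the theorem is trivial. We may therefore assume that $\rho$ is small. Extend $h$ to a 1-Lipschitz function on $\mathbb R^d$, and fix a block and a number $n\ge1$.

**Integral representation.** Let $\mathcal D=[-2,2]^d$. Multiply $u\mapsto\{h(x_B+\rho u)-h(x_B)\}/\rho$ by a fixed smooth compactly supported cutoff equal to one on $\mathcal D$. The product has bounded $H^1$ norm and bounded Lipschitz constant. Its mollification $f$ at scale $1/n$ is uniformly within $C/n$ of it, and

$$
\int|\hat f(\omega)|^2|\omega|^{d+1}\,d\omega\le Cn^{d-1}.
$$

Fourier inversion in polar coordinates gives

$$
f(u)=\int_{\mathbb S^{d-1}}p_a(a^\top u)\,da,\qquad
p_a(t)=c_d\int_{\mathbb R}\hat f(sa)|s|^{d-1}e^{ist}\,ds .
$$

The functions $p_a$ are real, and Plancherel's theorem gives $\iint|p_a'(t)|^2\,dt\,da\le Cn^{d-1}$. For $|t|\le2\sqrt d$, the function $p_a(t)$ differs by a constant from

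$$
\tfrac12\int_{-3\sqrt d}^{3\sqrt d}p_a'(t')\operatorname{sign}(t-t')\,dt' .
$$

Apply the Cauchy–Schwarz inequality, and absorb negative coefficients by changing $(a,t')$ to $(-a,-t')$. We obtain a random affine function $\phi$, whose direction and offset have a density, and constants $c_B$ and $A\ge0$ such that

$$
h(x)=c_B+A\,\mathbb E\operatorname{sign}\phi(x)+O(\rho/n),\qquad
|c_B-h(x_B)|+A\le C\rho n^{(d-1)/2},
$$

for $x\in x_B+\rho\mathcal D$.

**Ordering the local pool.** The sets $\{\phi:\phi(x)>0\}$ and $\{\phi:\phi(x)<0\}$ have $O(k^d)$ traces on $k$ affine functions. Lemma B.3 gives $\phi_1,\dots,\phi_K$ such that, for all $k\le K$ and $x\in x_B+\rho\mathcal D$,

$$
\sum_{j\le k}\{c_B+A\operatorname{sign}\phi_j(x)\}
=kh(x)+O\big(K\rho/n+AK^{\frac12-\frac1{2d}}\big). \tag{B.2}
$$

Almost surely, no $d+1$ sampled hyperplanes meet. By compactness, there is $\eta>0$ such that at each $x\in x_B+\rho\mathcal D$ at most $d$ indices have $|\phi_j(x)|<\eta$.

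For each $j$, create two experts with local scores $\pm\tau^j\phi_j$ and values $c_B\pm A$, where $\tau>0$ is small. At a given $x$, set aside the at most $2d$ experts with $|\phi_j(x)|<\eta$. The ranking of the others begins with the positive member of each pair, in increasing order of $j$.

For $k\le K$, the local top $k$ experts therefore differ from those represented in (B.2) in only $O(d)$ members. Their values sum to the left side of (B.2) up to $O(A)$.

**Combining the blocks.** Under (B.1), the active set is a union of initial segments of at most $3^d$ local rankings. The lengths of these segments sum to $K$, and (B.2) applies to each. Hence

$$
\|F-h\|_\infty\lesssim\rho/n+\rho n^{(d-1)/2}K^{-(d+1)/(2d)}.
$$

Take $n=\min\{K^{1/d},c\rho^{-2/(d-1)}\}$. For small $c$, all values lie in $[-R,R]$, and $n\ge1$ because $\rho$ is small. The error is

$$
O(\rho/n)=O\big(M^{-1/d}+\rho^{(d+1)/(d-1)}\big).\qquad∎
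$$

## C Proof of Section 4

Both proofs use Lemma A.1. We describe each local model by a code with at most $e^{N/64}$ possible values. The code determines $G$ within $b\delta/2$ at all but $N/16$ grid points. The signs of the decoded vector then satisfy (A.1).

A *description of $m'$ experts* will consist of their score orderings at all grid points, their rounded values, and the rounded coefficients of their scores as affine functions of the grid index $k$. All these coefficients are bounded. By (F1), a description that determines every value and score within $\eta$ has at most

$$
\exp\{Cm'\log(2m'N/\eta)\} \tag{C.1}
$$

possibilities. This set of descriptions does not depend on the position or orientation of the grid.

### C.1 Proof of Theorem 4.1

Put $\eta=c\delta$ with $c$ small. Replicating every expert equally often, and multiplying $K$ by the same factor, preserves both the local model and the ratio $K/m\ge c$. In constructing the code we may thus assume $1/m\le\eta$. An arbitrarily small change of intercepts removes ties on the grid while preserving the active sets.

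Write $\theta_j=(\beta_j,\alpha_j)\in\mathbb R^{d+1}$ and define

$$
\mu_0=\frac1m\sum_j\delta_{\theta_j},\qquad
\mu_1=\frac1m\sum_j\frac{c_j+R}{2R}\,\delta_{\theta_j},
$$

where $\delta_\theta$ is a point mass. Let $I_i(x)$ be the integral of $e^{s_\theta(x)}$ over the active experts with respect to $\mu_i$. Then $G=2RI_1/I_0-R$ and $I_0\ge c$.

Apply Lemma B.3 with $D=d+1$ to the normalized measures. Each $\mu_i$ is approximated within $\eta$ on all halfspaces by a measure $\mu_i'$ of the same mass, with equal weights on

$$
m'\asymp\eta^{-2(d+1)/(d+2)}
$$

experts, counted with repetition.

At a grid point $x$, let $t$ be the largest number with $\mu_0'\{s_\theta(x)\ge t\}\ge K/m$. Then

$$
\mu_0\{s_\theta(x)\ge t\}\ge K/m-\eta,\qquad
\mu_0\{s_\theta(x)>t\}\le K/m+\eta .
$$

Since there are no ties, the set $\{s_\theta(x)\ge t\}$ differs from the active set by $\mu_0$-mass at most $2\eta$. The same holds for $\mu_1\le\mu_0$.

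The integrand $e^{s_\theta(x)}\mathbf 1\{s_\theta(x)\ge t\}$ is a bounded nondecreasing function of a linear form in $\theta$. It is therefore a mixture of halfspace indicators with bounded total weight. Its integral under $\mu_i'$ equals $I_i(x)+O(\eta)$.

A description of the $2m'$ selected experts, together with the rounded mass of $\mu_1$, thus determines $G$ within $C\eta\le b\delta/2$ on the whole grid. By (C.1), the code is short enough for a suitable power of two

$$
N\asymp\delta^{-2(d+1)/(d+2)}\log(2/\delta).
$$

The remaining condition of Lemma A.1 becomes

$$
\delta^{(d^2-2)/(d+2)}\log(2/\delta)\le cK/M .
$$

It holds when $\delta$ is a small multiple of the claimed bound. ∎

### C.2 Proof of Theorem 4.3

Constants may now depend on $\gamma$. Let $\ell$ be the smallest power of two exceeding $C'\log2M$, with $C'$ large. Put

$$
\delta=c\,(K/M)^{\frac{d+1}{d(d-1)}}K^{-\frac\gamma{d-1}}\ell^{-6}.
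$$

Let $N$ be the smallest power of two exceeding $\ell^{2d}(K^\gamma\delta^{-2})^{d/(d+1)}$. Since $d\ge2$, substitution gives $N\delta^d\le c_0K/M$ for small $c$.

**Changes along grid lines.** The longest direction of a grid has at least $N^{1/d}\ge\ell$ points. Divide each line in that direction into runs of $\ell$ points. For a grid point $x$, let $x'$ be the first point of its run, and put

$$
\nu(x)=\#\{\mathcal T_K(x)\,\triangle\,\mathcal T_K(x')\}/m .
$$

Along a grid line, the scores form an arrangement of $m$ lines. It can be made simple without changing the rankings at the grid points. Admissibility then bounds the total number of exchanges in the active set by $Cm^{1+\gamma}$. Each exchange affects at most one run. Hence the mean of $\nu$ over the grid is at most $C\ell K^\gamma N^{-1/d}$.

**Decoding from a sample.** For $a_j=c_j$ or $a_j=1$, put

$$
U(x)=\frac1m\sum_{j\in\mathcal T_K(x)}a_je^{s_j(x)} .
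$$

The model $G$ is the ratio of these two functions, and its denominator is at least $c$.

Draw $m'=N/\ell$ experts independently and uniformly. Let $\hat U(x,r)$ be $1/m'$ times the sum of $a_je^{s_j(x)}$ over the top $r$ sample members at $x$. Let $r(x)$ be the number of sample members in $\mathcal T_K(x)$. We estimate $U(x)$ by

$$
U(x')+\hat U\{x,r(x')\}-\hat U\{x',r(x')\}. \tag{C.2}
$$

The difference $\hat U\{x,r(x)\}-\hat U\{x',r(x')\}$ is unbiased for $U(x)-U(x')$. Its variance is at most $C\{\nu(x)+\ell^2\delta^2\}/m'$, because the parameters are bounded and $\|x-x'\|\le\ell\delta$.

Replacing $r(x)$ by $r(x')$ changes this difference by at most $C|r(x)-r(x')|/m'$. Both active sets have size $K$, so $r(x)-r(x')$ has mean zero and variance at most $m'\nu(x)$.

Averaged over the grid, the mean squared error of (C.2) is therefore at most

$$
C\big(\ell K^\gamma N^{-1/d}+\ell^2\delta^2\big)\frac\ell N\le C\delta^2/\ell .
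$$

Fix a sample attaining this bound, up to a factor of two, for both choices of $a_j$. For large $C'$, Markov's inequality shows that the ratio of the two estimates is within $b\delta/4$ of $G$ at all but $N/16$ points.

**Counting the codes.** To evaluate this ratio within a further $b\delta/4$ at those points, it suffices to give a description of the sample to precision $c\delta$. For each of the $N/\ell$ runs, we also record $r(x')$ and the two rounded values $U(x')$. By (C.1), the logarithm of the number of codes is at most

$$
C\frac N\ell\log(2N/\delta)\le C\frac N\ell(\log2M+\log\ell)\le N/64
$$

for large $C'$. Lemma A.1 gives $E_1(M,K)\ge c\delta$. ∎
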